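# The Overcompleteness Limit of Moment Methods for Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionary learning asks for a matrix $D\in\mathbb R^{M\times K}$ given samples $Dx$ with $s$-sparse $x$. Novikov and White solve this problem at almost-linear sparsity with a fourth-order statistic, the correlation-weighted covariance, provided that $Ks\ll M^2$ up to logarithms. We determine how far this tradeoff can be improved by any moment method that tolerates weak additive noise. For noise of relative size $\sigma$ and every even $q\ge4$, the limit is
$$K_q=\sigma^{-2q}M(M/s)^{q-2},$$
up to a constant factor. Above it, we construct nearly Gaussian noise, independent of $x$, under which all good dictionaries have *exactly the same* moments through order $q+1$. Below it, the moments through order $q$ determine almost every column. For $q=4$ and fixed $\sigma$ the limit is $Ks^2\asymp M^3$, and a recentered correlation-weighted covariance remains informative all the way up to it. We also prove that noise-tolerant learning takes polynomial time when $K/M\le(M/s)^{O(1)}$, and has superpolynomial statistical query complexity otherwise.

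## 1 Introduction

Sparse representations are a basic tool of signal processing, and the dictionary that provides them must often be learned from data. In the standard model one observes independent samples $y=Dx$, where $D$ has $K$ unit columns in $\mathbb R^M$ and $x$ has $s$ random nonzero entries. One would like $s$ to be nearly as large as $M$ and $K$ to be much larger.

Novikov and White (2022) obtain both, within limits. Given a sample $y_0$, they recover the span of the columns used by $y_0$ from the matrix $E\langle y_0,y\rangle^2yy^T$. Intersecting such spans then yields the dictionary. Their guarantee requires $Ks\log^4M\le cM^2$, so at almost-linear sparsity $K/M$ can be only polylogarithmic. They interpret this as a tradeoff between sparsity and overcompleteness. We ask whether such a tradeoff is necessary, and where it lies.

### 1.1 Prior Work

Correlation clustering learns overcomplete dictionaries up to sparsity about $\sqrt M$ (Arora, Ge and Moitra, 2014). The recent correlation method of Christie et al. (2026) is analyzed for orthogonal dictionaries. Sum-of-squares methods reach near-linear sparsity, using moments whose order grows with the overcompleteness (Barak et al., 2015; Ma et al., 2016).

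Without noise, the second and fourth moments reveal $\sum_kd_k^{\otimes4}$, which can be decomposed for generic dictionaries with $K$ of order $M^2$ (De Lathauwer et al., 2007). Gaussian noise is also harmless, since its higher cumulants vanish (Arora et al., 2012; Goyal et al., 2014). A barrier for all moment methods must therefore involve some other perturbation. The robust decompositions of Ma et al. (2016) and Hopkins et al. (2019) tolerate errors of small spectral norm. For our noise class, at fourth order and fixed $\sigma$, that requirement again reads $Ks\ll M^2$.

Known lower bounds include worst-case NP-hardness (Tillmann, 2015), minimax rates under Gaussian noise (Jung et al., 2016), and sample complexity bounds for low-dimensional overcomplete independent component analysis (Anderson et al., 2014). To our knowledge, none determines which moments carry information about a high-dimensional random dictionary.

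Several of our tools have precedents. Our noise is an exact, high-dimensional analogue of the Cornish–Fisher (1938) transformation. We bound tensor networks by the input–output ordering idea of Mingo and Speicher (2012), and cumulants of random subsets as in Féray (2018). Deriving statistical query bounds from moment matching and a random rotation follows Diakonikolas et al. (2017, 2023), where the hidden structure is low-dimensional.

### 1.2 Our Contribution

We keep the coefficient model of Novikov and White and add weak independent noise of unknown distribution. Our main result is the threshold $K_q$, with matching bounds in $K$, $s$ and $\sigma$ at every order. At fourth order it shows that the admissible overcompleteness $K/M$ can be raised from $M/s$ to $(M/s)^2$, and no further. We show that correlation weighting reaches this boundary. Finally, at almost-linear sparsity, polylogarithmic overcompleteness is the most that a noise-tolerant statistical query algorithm can handle with polynomial resources.

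The lower bounds need the noise, and the law of that noise depends on $D$. They make no claim about exactly noiseless data.

### 1.3 Intuition

The informative part of the $q$-th cumulant of $Dx$ is about $(s/K)\sum_kd_k^{\otimes q}$, with Frobenius norm $s/\sqrt K$. Noise with independent coordinates of variance $\sigma^2s/M$ has a $q$-th cumulant of norm about $\sigma^q(s/M)^{q/2}\sqrt M$. The two sizes agree at $K=K_q$.

The difficulty is to find a true distribution whose cumulants cancel those of the signal. Adding independent noise along each column fails. Each column receives variance $\sigma^2s/K$, so its fourth cumulant is at least $-2\sigma^4(s/K)^2$, whereas we need $-s/K$.

Instead we deform a single Gaussian vector $g$, roughly to $g-\lambda\sum_kH_3(\langle d_k,g\rangle)d_k$, where $H_3$ is the cubic Hermite polynomial. All $K$ directions now draw on the same $M$ units of variance. This cancels the signal to first order. We remove the remaining terms exactly by a fixed-point argument, in a norm that makes every estimate independent of the dimension.

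## 2 Conventions and Data Model

Throughout, $q\ge4$ is a fixed even integer, $M$ is sufficiently large, and
$$M\log^2M\le K\le M^{3/2}/\log^2M,\qquad \sqrt M\le s\le M/\log^3M.$$
This covers the whole range in which the main theorem of Novikov and White is nontrivial. We write $L=M/s$ and $\tau=s/K$. Unless stated otherwise, constants $C$ depend only on $q$.

### 2.1 Notation and conventions

The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the nuclear norm is $\|\cdot\|_*$. For a symmetric tensor $T$, its contraction with a tensor $A$ of lower order is $T[A]$. The operator $\operatorname{Sym}$ averages over permutations of indices.

The $j$-th cumulant tensor of a random vector $y$ is $\kappa_j(y)$. Cumulants add over independent sums. Through any given order, cumulants and moments determine one another.

**Definition 2.1 (Flattening norm).** A *flattening* of a tensor is the matrix obtained by dividing its index positions into two nonempty groups. We write $\|T\|_\flat$ for the largest operator norm of a flattening.

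A flattening with one index on one side has rank at most $M$. Hence
$$\|T\|_\flat\le\|T\|_F\le\sqrt M\,\|T\|_\flat.\tag{1}$$

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Let $Z_k$ be independent centered symmetric matrices of dimension at most $M^2$, with $\|Z_k\|\le R$ and $\|\sum EZ_k^2\|\le V$. Then $\|\sum Z_k\|\le C(\sqrt{V\log M}+R\log M)$ with probability at least $1-M^{-3}$.

### 2.2 Data Model

Samples have the form
$$y=Dx+e,\qquad e=\sigma L^{-1/2}\xi,\qquad 0<\sigma\le1.$$
The support $\Omega$ of $x$ is a uniform $s$-subset of $\{1,\dots,K\}$, and its nonzero entries are independent uniform signs. The vector $\xi$ is independent of $x$.

**Definition 2.2 (Regular noise).** The noise is *regular* if $\xi$ and $-\xi$ have the same law and $\|\kappa_j(\xi)\|_\flat\le2^{j^2}$ for all $j\ge2$.

Our upper bounds use only that these constants do not depend on $M$. Examples are centered Gaussians with covariance at most $I$ and, after constant rescaling, any rotation of a vector of independent symmetric subgaussian entries. Regular noise has $E\|e\|^2\le16\sigma^2E\|Dx\|^2$.

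**Definition 2.3 (Good dictionaries).** Fix a large absolute constant $B$, and put $b_k=d_kd_k^T-I/M$. A dictionary with unit columns belongs to $\mathcal G$ if:

- **G1.** $\|DD^T-(K/M)I\|\le B\sqrt{K/M}$.
- **G2.** $|\langle d_k,d_l\rangle|\le\mu:=B\log M/\sqrt M$ for $k\ne l$.
- **G3.** $\sum_k\langle X,b_k\rangle^2\le B\sqrt{K/M}\,\|X\|_F^2$ for every matrix $X$.

Conditions G1 and G2 are those of Novikov and White. We use G3 in place of their restricted isometry condition. A *random dictionary* has independent columns uniform on the sphere, and with high probability it satisfies both sets of conditions.

Let $T_r=\sum_kd_k^{\otimes r}$, and let $U_r=Ed^{\otimes r}$ for a uniform unit vector $d$. Let $D_a$ be the matrix with columns $d_k^{\otimes a}$. The next lemma is proved in Appendix A.1.

**Lemma 2.4.** A random dictionary lies in $\mathcal G$ with probability at least $1-1/M$. For every $D\in\mathcal G$ and even $r\le q$,
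$$\|T_r-KU_r\|_\flat\le C\sqrt{K/M},\qquad \|U_r\|_\flat\le1/M,\qquad\|D_3\|\le2.$$

## 3 Construction and Estimators

### 3.1 Cumulants of the Signal

We first separate the part of each cumulant that depends on $D$. The proof is in Appendix A.2.

**Lemma 3.1.** For even $j\le q$ there are a number $c_j=\tau(1+O(\tau))$ and a rotation-invariant tensor $\kappa_j^0$, both explicitly computable from $M,K,s$, such that every $D\in\mathcal G$ satisfies
$$\Delta_j:=\kappa_j(Dx)-\kappa_j^0=c_j(T_j-KU_j)+R_j,\qquad\|R_j\|_F\le C\tau\sqrt{K/M}.$$
If $j\equiv2\pmod4$, the square flattening of $R_j$ has norm at most $C\tau\sqrt K/M$.

### 3.2 The Cancelling Noise

Let $g,g'$ be independent standard Gaussian vectors. Let $H_r(g)$ be the Hermite tensor, that is, the Wick product of $r$ copies of $g$. We take
$$\xi=g'+g+F(g),\qquad F(g)=\sum_{j=2,4,\dots,q}\frac1{j!}A_j[H_{j-1}(g)].\tag{2}$$
The symmetric tensors $A_j$, of order $j$, will be chosen so that the noise cancels $\Delta_2,\Delta_4,\dots,\Delta_q$.

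### 3.3 The Estimators

For the converse we estimate $T_q$ by
$$\widehat T=KU_q+\frac{\kappa_q(y)-\kappa_q^0}{c_q}=T_q+\frac{R_q+\kappa_q(e)}{c_q}.\tag{3}$$

For subspace recovery, let $\Sigma=Eyy^T$ and let $\Sigma_0=E_y\langle y_0,y\rangle^2yy^T$ be the correlation-weighted covariance of a sample $y_0$. Then
$$\kappa_4(y)[y_0y_0^T]=\Sigma_0-(y_0^T\Sigma y_0)\Sigma-2\Sigma y_0y_0^T\Sigma.$$
We subtract the average of this matrix over $y_0$ and rescale:
$$\Psi_0=c_4^{-1}\kappa_4(y)[y_0y_0^T-\Sigma].$$

Both estimators are population quantities. The coordinates of $y$ have bounded moments of each fixed order. By Chebyshev's inequality, polynomially many samples therefore approximate them to any inverse-polynomial accuracy.

## 4 Main Results

**Theorem 4.1 (Moment threshold).** Let $K_q=\sigma^{-2q}ML^{q-2}$. There is a constant $C_0=C_0(q)$ for which the following hold.

1. Suppose $K\ge C_0K_q$. For every $D\in\mathcal G$ there is regular noise of the form (2) such that all moments of $y$ through order $q+1$ are rotation-invariant and depend only on $M,K,s,\sigma$. Moreover $E\langle u,F(g)\rangle^2\le CK_q/K$ for every unit vector $u$.

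2. There is a function $\widehat D$ of the moments through order $q$ such that, for every $D\in\mathcal G$ and every regular noise,
$$\frac1K\sum_k\min_{l,\pm}\|d_k\pm\hat d_l\|^2\le C\left(\frac K{K_q}+\frac{\sqrt{K\log M}}{M^{3/4}}\right).$$

The last term is $o(1)$ throughout our range. Part 2 is a statement about identifiability, and we do not claim that its estimator is efficient.

**Corollary 4.2.** Fix $\sigma$, and let $s=M/\log^AM$ and $K=M\log^\beta M$, with $A\ge3$ and $\beta\ge2$. If $\beta<(q-2)A$, the moments through order $q$ determine a $1-o(1)$ fraction of the columns to error $o(1)$. If $\beta>(q-2)A$, these moments can be made identical for all good dictionaries.

At fourth order the boundary is $\beta=2A$. The guarantee of Novikov and White requires $\beta\le A-4$.

### 4.1 Guarantees for Subspace Recovery

Let $y_0$ have support $\Omega_0$, and let $P_0$ project onto $\mathcal S_0=\operatorname{span}\{d_k:k\in\Omega_0\}$. We measure how much of $\mathcal S_0$ a subspace $\mathcal S$ captures by
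$$\operatorname{ov}(\mathcal S)=\frac1s\sum_{k\in\Omega_0}\|P_{\mathcal S}d_k\|^2.$$
A uniformly random subspace has expected overlap $\dim\mathcal S/M$.

**Theorem 4.3 (Optimality of correlation weighting).** Let $\nu=Ks^2/M^3$.

1. For a random dictionary and $e=0$, with probability at least $1-2/M$,
$$\|\Psi_0-P_0\|\le C\sqrt{(\nu+1/L)\log M}.$$

2. Suppose $\nu\le1$, $D\in\mathcal G$, and the noise is regular. Let $\widehat{\mathcal S}$ be spanned by the eigenvectors of $\Psi_0$ with eigenvalue at least $1/2$. Then
$$E\dim\widehat{\mathcal S}\le C\sqrt\nu\,M,\qquad E\operatorname{ov}(\widehat{\mathcal S})\ge1-C\sqrt\nu.$$

3. Suppose $K\ge C_0K_q$, which for $q=4$ means $\nu\ge C_0\sigma^{-8}$. Take a random dictionary with the noise of Theorem 4.1, setting $F=0$ if $D\notin\mathcal G$. Every subspace $\mathcal S$ computed from $y_0$ and the exact moments through order $q+1$ satisfies
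$$E\operatorname{ov}(\mathcal S)\le\frac{2E\dim\mathcal S}M+\frac{C\log M}s.$$

Part 1 extends noiseless subspace recovery to $Ks^2\log M\ll M^3$. Parts 2 and 3 give a sharp transition for fixed $\sigma$. When $\nu\to0$, correlation weighting captures almost all of $\mathcal S_0$ in $o(M)$ dimensions, though possibly in more than $s$. When $\nu$ exceeds a constant, no fourth-order statistic captures a constant fraction in $o(M)$ dimensions.

### 4.2 Beyond Moment Methods

A *statistical query* algorithm (Kearns, 1998) adaptively chooses measurable functions with values in $[-1,1]$. It receives their expectations up to an adversarial additive error, called the tolerance.

In this subsection each sample is $ty$, where the gain $t$ is independent of $y$. It has a fixed, known, smooth density with compact support in $(0,\infty)$. That support may be any short interval around $1$.

**Theorem 4.4.** Fix $\sigma$, the gain density, and constants $a,\eta>0$. Let $\alpha=\log(K/M)/\log(M/s)$.

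1. If $\alpha\le a$, a randomized polynomial-time algorithm finds every column up to sign and error $\eta$, with probability at least $0.9$. This holds for every $D\in\mathcal G$ and every regular noise.

2. There is $\alpha_0=\alpha_0(a)$ such that, if $\alpha\ge\alpha_0$, every $D\in\mathcal G$ admits regular noise with the following property. Rotate the dictionary and the noise by a uniform orthogonal matrix $O$. Let an algorithm make at most $M^a$ queries of tolerance $M^{-a}$ and output $K$ unit vectors. For a suitable oracle, with probability $1-O(1/M)$, all their inner products with columns of $OD$ are $O(\sqrt{\log M/M})$.

Rotations preserve good dictionaries and regular noise, so the two parts concern the same problem. When $s=M/\operatorname{polylog}M$, the exponent $\alpha$ is bounded exactly when $K\le M\operatorname{polylog}M$.

## 5 Proofs of Theoretical Guarantees

### 5.1 Prescribing Cumulants

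**Lemma 5.1 (Network bound).** Take a connected multigraph with no loops and $n\ge2$ vertices. At vertex $i$ place a tensor $X_i$ with one index for each incident edge and one free index. Contracting all edges gives a tensor $X$ of order $n$ with $\|X\|_\flat\le\prod_i\|X_i\|_\flat$.

*Proof.* A flattening of $X$ divides the vertices into nonempty sets $V$ and $W$. List $V$ in decreasing order of graph distance to $W$. Then list $W$ in increasing order of distance from $V$. By following shortest paths, each vertex of $V$ has a later neighbor and each vertex of $W$ has an earlier one.

Orient all edges forward. Treat the free indices of $V$ as inputs and those of $W$ as outputs. Every $X_i$ now has at least one input and one output, so it is an operator of norm at most $\|X_i\|_\flat$. Up to permutations of tensor factors, the flattening of $X$ is the composition of the operators $X_i\otimes I$ in the listed order. ∎

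**Lemma 5.2 (Realization).** There is $\varepsilon_0>0$, depending only on $q$, with the following property. Let $E_2,E_4,\dots,E_q$ be symmetric tensors of the indicated orders, with $\varepsilon:=\max_j\|E_j\|_\flat\le\varepsilon_0$. Then the $A_j$ in (2) can be chosen with $\|A_j\|_\flat\le2\varepsilon$ so that $\xi$ is regular and
$$\kappa_2(\xi)=2I+E_2,\qquad\kappa_j(\xi)=E_j\quad(j=4,6,\dots,q).$$

*Proof.* We use the diagram formula (Peccati and Taqqu, 2011, Chapter 7). It says that a joint cumulant of Wick products is the sum over those pairings of their Gaussian factors that connect all the products and pair no two factors of the same product.

Thus $\kappa_n(g+F(g))$ is a sum of networks as in Lemma 5.1. Each vertex carries either $I$, with one edge, or $A_j/j!$, with $j-1$ edges. There are at most $N_n=q^n(qn)^{qn}$ such networks.

A connected network with no $A$-vertex exists only for $n=2$, and it equals $I$. A connected network with exactly one $A$-vertex, say $A_j$, must be a star with $n=j$. There are $j\cdot(j-1)!$ such stars, and together they give $A_j$. So for even $n\le q$,
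$$\kappa_n(\xi)=2I\,\mathbf 1_{n=2}+A_n+\Phi_n(A),$$
where $\Phi_n(A)$ is symmetric and is the sum of the networks with at least two $A$-vertices.

Give tuples $A$ the norm $\max_j\|A_j\|_\flat$, and consider the ball of radius $2\varepsilon\le1$. By Lemma 5.1 and multilinearity, $\Phi$ is bounded on this ball by $C\varepsilon^2$ and has Lipschitz constant $C\varepsilon$. For small $\varepsilon_0$, the map $A\mapsto(E_j)_j-\Phi(A)$ is therefore a contraction of the ball. Its fixed point gives the required cumulants.

The polynomial $F$ is odd, so $\xi$ is symmetric. For every $n\ge2$, Lemma 5.1 gives $\|\kappa_n(\xi)\|_\flat\le2+2\varepsilon N_n$. Since $N_n2^{-n^2}$ is bounded in $n$, this is at most $2^{n^2}$ when $\varepsilon_0$ is small. ∎

### 5.2 Proof of Theorem 4.1

*Part 1.* Set $E_j=-\sigma^{-j}L^{j/2}\Delta_j$. By Lemmas 2.4 and 3.1,
$$\|E_j\|_\flat\le C\sigma^{-q}L^{q/2}\tau\sqrt{K/M}=C\sqrt{K_q/K}.$$
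For large $C_0$, Lemma 5.2 applies. By additivity,
$$\kappa_2(y)=\kappa_2^0+2\sigma^2I/L,\qquad\kappa_j(y)=\kappa_j^0\quad(j=4,6,\dots,q).$$
All odd cumulants vanish by symmetry. This proves the claim about moments. Orthogonality of the Hermite tensors gives
$$E\langle u,F(g)\rangle^2\le\sum_j\|A_j[u]\|_F^2\le CK_q/K.$$

*Part 2.* By (1), $\|\kappa_q(e)\|_F^2\le C\sigma^{2q}L^{-q}M$. Hence (3) gives
$$\|\widehat T-T_q\|_F^2\le CK\epsilon,\qquad\epsilon:=K/K_q+1/M.$$
Choose $\widehat D$ in the compact set $\mathcal G$ to minimize $\|\sum_l\hat d_l^{\otimes q}-\widehat T\|_F$. Then $\|\sum_l\hat d_l^{\otimes q}-T_q\|_F^2\le CK\epsilon$. Both tensors have squared norm at least $K$, because $q$ is even. Expanding the square gives
$$\frac1K\sum_{k,l}\langle d_k,\hat d_l\rangle^q\ge1-C\epsilon.\tag{4}$$

Fix $k$, and let $m_k=\max_l\langle d_k,\hat d_l\rangle^2$. Put $\delta=\sqrt{\mu K/M}$ and $n=\lceil\delta/\mu\rceil$. By G2 and Gershgorin's theorem, the $n$ largest of the numbers $\langle d_k,\hat d_l\rangle^2$ sum to at most $1+\delta$. Each remaining one is thus at most $2/n$, and by G1 they sum to at most $CK/M$. So
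$$\sum_l\langle d_k,\hat d_l\rangle^q\le\sum_l\langle d_k,\hat d_l\rangle^4\le(1+\delta)m_k+\frac{CK}{nM}\le m_k+C\delta.$$
By (4), the average of $1-m_k$ is at most $C(\epsilon+\delta)$. Finally, $\min_{l,\pm}\|d_k\pm\hat d_l\|^2\le2(1-m_k)$ and $1/M\le\delta$. ∎

### 5.3 Proofs for Subspace Recovery

We prove Theorem 4.3. Note that $\sqrt{K/M}=L\sqrt\nu$, that $1/M\le L^{-2}\le\nu$, and that $K/M^2\le\nu$.

Let $\pi_2=s(s-1)/(K(K-1))$. Expanding the fourth moment gives $c_4=\tau-3\pi_2$ and
$$\kappa_4(Dx)=c_4T_4-3(\tau^2-\pi_2)\operatorname{Sym}(T_2\otimes T_2).$$
Both $c_4K$ and $(\tau^2-\pi_2)K^2$ equal $s(1+O(\tau))$. Also $U_2=I/M$ and $U_4=3\operatorname{Sym}(I\otimes I)/(M(M+2))$. Therefore $Q:=\kappa_4(y)/c_4$ satisfies $Q=T_4-KU_4+R$, where
$$R=\gamma_1\operatorname{Sym}(T_2\otimes T_2-K^2U_2\otimes U_2)+\gamma_2\operatorname{Sym}(I\otimes I)+\kappa_4(e)/c_4.\tag{5}$$
Here $|\gamma_1|\le C/K$ and $|\gamma_2|\le C(K/M^2)(\tau+1/M)\le Cs/M^2$.

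*Part 1.* Condition on $x_0$, and put $a_k=\langle d_k,y_0\rangle$. With probability $1-O(M^{-2})$,
$$\Big\|\sum_{k\in\Omega_0}d_kd_k^T-P_0\Big\|\le\frac C{\sqrt L},\qquad\max_k|a_k-x_{0k}|\le C\sqrt{\frac{\log M}L}.\tag{6}$$
The first bound is the standard singular value estimate for $s$ independent spherical columns (Vershynin, 2012). It implies $\|y_0\|^2\le2s$. The second follows from spherical concentration, since $d_k$ is independent of $y_0-x_{0k}d_k$.

For symmetric matrices, $\|\operatorname{Sym}(X\otimes Y)[A]\|\le\|X\|\|Y\|\|A\|_*$. Take $A=y_0y_0^T-\Sigma$, so that $\|A\|_*\le3s$. If $D\in\mathcal G$, then (5) and G1 give $\|R[A]\|\le C\sqrt\nu$.

We also have $\|(T_4-KU_4)[X]\|\le C(K/M)\|X\|$ and $\|\Sigma-I/L\|\le C\tau\sqrt{K/M}$. So replacing $A$ by $A'=y_0y_0^T-I/L$ in the main term costs another $C\sqrt\nu$. With $Z_k=(a_k^2-1/L)d_kd_k^T$,
$$(T_4-KU_4)[A']=\sum_{k\in\Omega_0}Z_k-sU_4[A']+\sum_{k\notin\Omega_0}(Z_k-U_4[A']).$$
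By (6), the first sum is within $C\sqrt{\log M/L}$ of $P_0$. The middle term has norm at most $CL^{-2}$.

Given the columns in $\Omega_0$, the terms of the last sum are independent and centered. For a unit vector $u$, spherical moment bounds give $E(a_k^2-1/L)^2\langle d_k,u\rangle^2\le C/(L^2M)$. So the variance parameter of the sum is at most $C\nu$. Truncate each $Z_k$ at norm $C\log M/L$. This changes it with probability at most $M^{-10}$ and moves its mean by at most $CsM^{-10}$. Matrix Bernstein now bounds the sum by $C(\sqrt{\nu\log M}+\log^2M/L)$. Since $L\ge\log^3M$, part 1 follows.

*Part 2.* From (1), (5), Lemma 2.4 and $\nu\le1$,
$$\|R\|_F^2\le CK\nu,\qquad\|Q\|_\flat^2\le CK/M,\qquad\|Q\|_F^2\le CK.$$
We claim that every symmetric $X$ satisfies
$$E\langle X,y_0y_0^T-\Sigma\rangle^2\le v\|X\|_F^2,\qquad v:=C\tau\sqrt{K/M}=CL^{-2}\nu^{-1/2}.\tag{7}$$
To see this, expand $y_0^TXy_0$. Its diagonal part is a constant plus $\sum_{k\in\Omega_0}\langle X,b_k\rangle$. This has variance at most $\tau\sum_k\langle X,b_k\rangle^2$, which G3 controls. The off-diagonal part has variance at most $2\tau^2\|T_2\|^2\|X\|_F^2\le CL^{-2}\|X\|_F^2$. The terms involving $e$ obey the same bound, because $\|\kappa_2(e)\|\le C/L$ and $\|\kappa_4(e)\|_\flat\le CL^{-2}$.

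Applying (7) to each entry of $\Psi_0$ gives
$$E\dim\widehat{\mathcal S}\le4E\|\Psi_0\|_F^2\le4v\|Q\|_F^2\le C\sqrt\nu\,M.$$

Now condition on $k\in\Omega_0$, and write $y_0=\pm d_k+y'$. The vector $y'$ follows the model with $s-1$ of the other $K-1$ columns. Moreover $\|Ey'y'^T-\Sigma\|_F\le\|T_2\|_F/K+\tau\le C/L$. Thus (7) also holds with $y'$ in place of $y_0$. Decompose
$$\Psi_0d_k-d_k=\big(Q[d_k^{\otimes3}]-d_k\big)\pm2Q[d_k^{\otimes2}]y'+Q[y'y'^T-\Sigma]d_k.$$
We bound the conditional mean square of each term, averaged over $k$.

The first term equals
$$\sum_{l\ne k}\langle d_k,d_l\rangle^3d_l-\frac{3K}{M(M+2)}d_k+R[d_k^{\otimes3}].$$
Its average square is at most
$$C(K/M)^2\mu^4+CK^2/M^4+C\|D_3\|^2\|R\|_F^2/K\le C\nu.$$

The second term has mean square at most $(C/L)\|Q[d_k^{\otimes2}]\|_F^2$. Write $d_k^{\otimes2}=b_k+I/M$ and apply G3. The average is at most
$$\frac CL\Big(\sqrt{K/M}\,\frac{\|Q\|_F^2}K+\frac{\|Q\|_\flat^2}M\Big)\le C\sqrt\nu.$$

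By (7), the third term has mean square at most $v\|Q[d_k]\|_F^2\le v\|Q\|_\flat^2\le C\sqrt\nu$.

Every $k$ lies in $\Omega_0$ with probability $s/K$. Hence $E\,s^{-1}\sum_{k\in\Omega_0}\|\Psi_0d_k-d_k\|^2\le C\sqrt\nu$. The spectral theorem gives $\operatorname{dist}(d_k,\widehat{\mathcal S})\le2\|\Psi_0d_k-d_k\|$, which proves part 2.

*Part 3.* On the event $D\in\mathcal G$, the moments take one fixed value. At a cost of $O(1/M)$, we may therefore assume that $\mathcal S$ is a function of $y_0$ alone.

By (2), $y_0=w+\sigma L^{-1/2}g'$, where $E\|w\|^2\le Cs$ and $g'$ is independent of $(w,D,x_0)$. The support columns $v_1,\dots,v_s$, listed in order of index, are independent and uniform. Their independence and the Gaussian channel bound give
$$\sum_iI(v_i;y_0)\le I(w;y_0)\le\frac M2\log(1+C\sigma^{-2})\le CM\log M.$$
The last step uses $\sigma^{-2q}\le K/M$.

For a fixed projection $P$ of rank $n$, Jensen's inequality in the length of $g$ gives
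$$Ee^{M\|Pv_i\|^2/4}\le Ee^{\|Pg\|^2/4}=2^{n/2}.$$
The variational formula for relative entropy then yields
$$E\Big[\frac M4\|P_{\mathcal S}v_i\|^2-\frac{\log2}2\dim\mathcal S\Big]\le I(v_i;y_0).$$
Averaging over $i$ finishes the proof. ∎

### 5.4 Proof of Theorem 4.4

Here constants may also depend on the fixed parameters of the theorem.

*Part 1.* We use Theorem 1.5 of Ma et al. (2016). Suppose unit vectors $d_k$ satisfy $\|\sum d_kd_k^T\|\le S$ and have pairwise inner products at most $\rho$ in absolute value. Let $q$ be at least a large constant times $(1+\log S)\log(1/\zeta)/\log(1/\rho)$. Given a symmetric tensor $T$ of order $q$, their randomized algorithm runs in time polynomial in its input. It recovers the set $\{d_k^{\otimes2}\}$ with squared Hausdorff error $O(\zeta+\|T-T_q\|_{\rm sq})$, where $\|\cdot\|_{\rm sq}$ is the norm of the square flattening.

Here $S\le CK/M$ and $\rho=\mu$, so a constant $q$ suffices for constant $\zeta$. Take such a $q$ with $q\equiv2\pmod4$ and $q\ge2a+4$. By (3) and Lemma 3.1,
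$$\|\widehat T-T_q\|_{\rm sq}\le C\sqrt K/M+CL^{1+\alpha-q/2}=o(1).$$
The $j$-th moment of $ty$ is $Et^j$ times that of $y$, so polynomially many samples suffice to estimate $\widehat T$. Taking $\zeta$ to be a small multiple of $\eta^2$ proves part 1.

*Part 2.* Choose an even $m\ge12a+4$, and set $q=3m$ and $\alpha_0=q-1$. Then $K\ge C_0K_q$ for large $M$, and we use the noise of Theorem 4.1. The main step is the following bound.

**Lemma 5.3.** Every query $f$ satisfies $\operatorname{Var}_O\big(E_{t,y}f(tOy)\big)\le Cs^{-m/2}$.

*Proof.* Put $z=y/\sqrt{E\|y\|^2}$ and $r=\|z\|$. Given $\Omega$, the variable $\|y\|^2-E\|y\|^2$ is a centered polynomial of bounded degree in independent signs and Gaussians. Its variance is at most $C(s^2\mu^2+s/L+M/L^2)\le Cs$. By hypercontractivity, for each fixed $p$,
$$E|r^2-1|^p\le C_ps^{-p/2}.\tag{8}$$

Let $h(z)=E_tf(ty)$, viewed as a function of $z$. On each sphere, expand $h=\sum_\ell h_\ell$ in spherical harmonics. The radial term $h_0$ does not contribute to the variance. Below, norms and inner products of functions use the uniform probability measure on the unit sphere.

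*High degrees.* Let $h_+=\sum_{\ell\ge m}h_\ell$. Let $z'$ be an independent copy of $z$, with length $r'$, and put $w=\langle z,z'\rangle/(rr')$. The addition formula gives
$$E_O\big(E_zh_+(Oz)\big)^2=E\sum_{\ell\ge m}\langle h_\ell(r\,\cdot),h_\ell(r'\,\cdot)\rangle G_\ell(w)\le E\sup_{\ell\ge m}|G_\ell(w)|.$$
Here $G_\ell$ is the Gegenbauer polynomial with $G_\ell(1)=1$, and the inequality uses $|h|\le1$.

Laplace's formula states that $G_\ell(w)=E(w+i\sqrt{1-w^2}\,\omega)^\ell$, where $\omega$ is a coordinate of a uniform point on $S^{M-2}$. The base has modulus at most $1$. So the supremum is at most $E_\omega(w^2+\omega^2)^{m/2}\le C(w^m+M^{-m/2})$.

The $m$-th moment of $z$ is rotation-invariant, so $E\langle z,z'\rangle^m\le C(Er^m)^2M^{-m/2}$. With (8),
$$Ew^m\le2^mE\langle z,z'\rangle^m+2\Pr(r^2<1/2)\le Cs^{-m/2}.$$

*Low degrees.* Fix $1\le\ell<m$. Let $\varrho$ be the gain density and $\theta$ a unit vector. Then
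$$h(r\theta)=\int f\big(v\sqrt{E\|y\|^2}\,\theta\big)\,\varrho(v/r)\,r^{-1}dv.$$
Each derivative in $r$ is thus bounded on $r^2\in[1/2,2]$, uniformly in $f$, $\theta$ and $M$. Consequently $u\mapsto u^{-\ell/2}h_\ell(\sqrt u\,\cdot)$ has bounded derivatives on $[1/2,2]$, as a function with values in the harmonics of degree $\ell$.

Let $\varphi$ be its Taylor polynomial of degree $m-1$ at $u=1$, and put $p(r\theta)=r^\ell\varphi(r^2)(\theta)$. Then $p$ is a polynomial of degree at most $3m=q$ with mean zero on every sphere. By moment invariance, $E_zp(Oz)=0$ for every $O$.

For all $r>0$,
$$\|h_\ell(r\,\cdot)-p(r\,\cdot)\|_{L^2}\le C(1+r^m)|r^2-1|^m.$$
This is Taylor's theorem when $r^2\in[1/2,2]$, and otherwise follows by bounding the two terms separately. By Minkowski's inequality and (8), the $L^2(O)$ norm of $E_zh_\ell(Oz)$ is at most $Cs^{-m/2}$. Adding the high and low degrees proves the lemma. ∎

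Let the oracle answer each query with its expectation averaged over $O$, whenever that answer is within tolerance. Fix the algorithm's coins and follow the run in which it always receives these averaged answers. The queries and output of this run do not depend on $O$.

By Lemma 5.3, Chebyshev's inequality and $s\ge\sqrt M$, the actual run differs from this one with probability at most $CM^{3a-m/4}\le C/M$. Each column of $OD$ is uniform on the sphere. Spherical concentration and a union bound over $K^2$ pairs complete the proof. ∎

## 6 Conclusion

Under weak independent noise, the tradeoff between sparsity and overcompleteness is a property of the moments themselves. Its boundary at order $q$ is $K\asymp\sigma^{-2q}M(M/s)^{q-2}$. At fourth order and fixed noise level, correlation weighting reaches that boundary.

Two questions remain. We do not know whether the estimator of Theorem 4.1 can be made efficient all the way to $K_q$ without using higher moments. We also do not know whether the random gain can be removed from the statistical query bound.

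## Appendix A. Technical Proofs

### A.1 Proof of Lemma 2.4

For a random dictionary, G1 is the standard covariance bound for independent subgaussian vectors (Vershynin, 2012). Condition G2 follows from spherical concentration and a union bound. For G3, view $b_k$ as a vector. It has norm at most $1$, and $\|Eb_kb_k^T\|=2/(M(M+2))$. Matrix Bernstein gives $\|\sum_kb_kb_k^T\|\le C\log M\le C\sqrt{K/M}$. Each of the three bounds fails with probability $O(M^{-2})$.

For a tensor $X$ of order $a\ge1$, contracting one index first gives $E\langle X,d^{\otimes a}\rangle^2\le\|X\|_F^2/M$. By Cauchy–Schwarz, $\|U_r\|_\flat\le1/M$.

Now let $D\in\mathcal G$. By G1, $\|D_1\|^2\le CK/M$ and $\sum_l\langle d_k,d_l\rangle^2\le CK/M$. Gershgorin's theorem gives
$$\|D_2\|^2\le CK/M,\qquad\|D_a\|^2\le1+C\mu K/M\le2\quad(a\ge3).$$
The flattenings of $T_r$ are $D_aD_b^T$ with $a+b=r$. They have norm at most $C\sqrt{K/M}$ whenever $\max(a,b)\ge3$.

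The corresponding flattenings of $KU_r$ have norm at most $CK/M^{3/2}\le1$. For $r\ge6$ this follows from $\|U_r\|_F^2=E\langle d,d'\rangle^r\le CM^{-r/2}$. For $r=4$ it follows from $U_4=3\operatorname{Sym}(I\otimes I)/(M(M+2))$.

The case $r=2$ is G1. Only the square flattening for $r=4$ remains. There
$$T_4-KU_4=\sum_kb_kb_k^T-K\,Ebb^T+U_2\otimes(T_2-KU_2)+(T_2-KU_2)\otimes U_2,$$
where $b=dd^T-I/M$. The first two terms are bounded by G3 and $2K/M^2$. Each of the last two has norm $M^{-1/2}\|T_2-KU_2\|_F\le C\sqrt{K/M}$. ∎

### A.2 Proof of Lemma 3.1

Let $\pi_n$ be the probability that $n$ given indices all lie in $\Omega$. Let $\Lambda$ be the linear functional on polynomials in a formal variable $z$ with $\Lambda z^n=\pi_n$. Put $w_k=\cosh\langle d_k,u\rangle-1$. As formal power series in $u$,
$$Ee^{\langle u,Dx\rangle}=\Lambda\prod_k(1+zw_k)=\Lambda\exp\Big(\sum_{n\ge1}z^nW_n\Big),\qquad W_n=\frac{(-1)^{n-1}}n\sum_kw_k^n.$$
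Taking logarithms,
$$\log Ee^{\langle u,Dx\rangle}=\sum_{p\ge1}\frac1{p!}\sum_{n_1,\dots,n_p}\chi(n_1,\dots,n_p)W_{n_1}\cdots W_{n_p},\tag{9}$$
where $\chi(n_1,\dots,n_p)$ is the formal joint cumulant of $z^{n_1},\dots,z^{n_p}$ under $\Lambda$. Only $n=\sum n_i\le q/2$ matters through degree $q$. We claim that
$$|\chi(n_1,\dots,n_p)|\le C\tau^ns^{1-p}\le CsK^{-p}.\tag{10}$$

Write $\log(\pi_n/\tau^n)=\sum_{0\le i<n}\phi(i)$, where $\phi(i)=\log(1-i/s)-\log(1-i/K)$. By Newton's formula this equals $\sum_{m\ge2}\binom nm\lambda_m$, where $\lambda_m$ is the $(m-1)$-st forward difference of $\phi$ at $0$. The mean value theorem gives $|\lambda_m|\le Cs^{1-m}$. Hence, for a set $J$ of size $n$,
$$\pi_n=\tau^n\prod_{S\subseteq J,\ |S|\ge2}(1+f_S),\qquad f_S=e^{\lambda_{|S|}}-1=O(s^{1-|S|}).$$

Divide $J$ into groups of sizes $n_1,\dots,n_p$, and expand the product as a sum over families of subsets. Sort the families by which groups they connect. The moment–cumulant formula then shows that $\chi/\tau^n$ is the sum of $\prod f_S$ over the families connecting all $p$ groups. Each such family has $\sum(|S|-1)\ge p-1$. This proves (10).

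Each $W_n$ is a linear combination, with universal coefficients, of the power sums $T_r[u^{\otimes r}]$ with $r$ even. By (9) and (10),
$$\kappa_j(Dx)=c_jT_j+\sum_{p\ge2}\ \sum_{\substack{r_1+\dots+r_p=j\\ r_i\ge2\text{ even}}}c_{r_1,\dots,r_p}\operatorname{Sym}\bigotimes_{i=1}^p\frac{T_{r_i}}K,\qquad|c_{r_1,\dots,r_p}|\le Cs.$$
The term $\pi_1W_1$ contributes $\tau$ to $c_j$. The other terms with $p=1$ contribute $O(\tau^2)$.

Define $\kappa_j^0$ by replacing every $T_r$ with $KU_r$. By telescoping, $R_j$ is a sum of boundedly many symmetrized products, each with coefficient $O(s)$ and at least two factors. By Lemma 2.4 and (1):

- One factor is $T_r/K-U_r$. Its flattening norm is at most $C(KM)^{-1/2}$, and its Frobenius norm is at most $CK^{-1/2}$.
- Every other factor is $T_r/K$ or $U_r$. Its flattening norm is at most $C/M$, and its Frobenius norm is at most $CM^{-1/2}$.

Multiplying the Frobenius norms gives $\|R_j\|_F\le Cs/\sqrt{KM}=C\tau\sqrt{K/M}$.

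Finally, suppose $j/2$ is odd. All factors have even order, so a square flattening must split at least one of them. Use the flattening norm for that factor and the Frobenius norm for the rest. This gains a factor $M^{-1/2}$ and gives the last claim. ∎
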